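# Instability of Composition Games: Tight Bounds for the EU Grant Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the EU grant games of Kutten, Lavi and Trehan, researchers on a network form connected consortia whose total value reaches a threshold, and the consortium of highest average value splits a grant evenly. The quality guarantees for the two main protocols, with and without appeals, concern pure strong equilibria, which were asserted to always exist. We show that they need not exist, and we determine how much of the assertion can be recovered.

Let $\sigma$ be the largest number of pairwise non-adjacent neighbors of a researcher, and let $m$ be the smallest size of an eligible consortium. In both games there is an optimal outcome from which no coalition can raise each member's utility by more than a factor of $\sigma-(\sigma-1)/m$. For all $\sigma\ge2$ and $m\ge3$, there is a tree on which no outcome, of any quality, achieves a smaller factor. The factor can thus be linear in the number of researchers. It remains linear under every division of the grant that pays all winners and gives each member of a three-person consortium a constant fraction. Finally, with even splitting and no appeals, an agency can guarantee an exact strong equilibrium if and only if it is prepared to lose a factor of 2 when choosing among proposals.

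## 1 Introduction

Two forces act on a group that has won a shared prize. Its members would like to replace it by a smaller group, in which each share is larger. Those who were left out would like to replace it by a better group, and they accept any size, since any share is more than nothing. A protocol for composing groups has a stable outcome only if some group withstands both forces at once.

Consider an agency that funds one research consortium. Kutten, Lavi and Trehan [10] model the researchers as nodes of a collaboration network, each with a value. A consortium is eligible if it is connected and its total value reaches a threshold. The agency funds the proposal of highest average value, and the winners split the money evenly. In the Consensual Consortium Composition (CCC) game, all members must agree on the list of participants. In the MAGNET game, researchers who were left out may also appeal, and they are admitted if they raise the average.

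The main result of [10] is that every strong equilibrium of the MAGNET game achieves at least half of the optimal average. Such a guarantee is informative only where a strong equilibrium exists. Lemma 4 of [10] states that one always does, and the same is stated there for the CCC game.

We show that these existence statements are false. Every network of diameter at least 9 can be given values for which neither game has a strong equilibrium. This example is our warm-up. It leads to the main question of this paper: how far must the claim be weakened, or the games changed, for stability to be guaranteed? We examine three remedies.

The first is to assume that researchers do not regroup for a small gain. Call an outcome $\alpha$-strong if no coalition can raise the utility of each of its members by more than a factor of $\alpha$. Suppose that no researcher has more than $\sigma$ pairwise non-adjacent neighbors, and that the smallest eligible consortium has $m$ members. Our main result is that, for $m\ge3$, the least $\alpha$ that guarantees existence is exactly
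$$\sigma-\frac{\sigma-1}{m}$$
in both games. At this factor the *optimal* consortium is stable. Below it, there is a tree on which *nothing* is stable. Hence the threshold for networks of maximum degree $\Delta\ge2$ is exactly $\Delta$, and for networks of $n$ researchers it is $\Theta(n)$.

The second remedy is to pay differently. Uneven splits and grants that depend on the size of the consortium are both left open in [10]. We give one family of planar instances that applies to all such schemes at once, provided that every winner is paid something. If each member of a three-person consortium is promised at least $\gamma$, then an $\alpha$-strong equilibrium requires a budget of $\Omega(n\gamma/\alpha)$. For $\alpha\le n$, this is tight up to a constant factor.

The third remedy is to select differently. Keep the even split, and let the agency fund any proposal whose average is within a factor $\lambda$ of the best one submitted. No such rule guarantees a strong equilibrium when $\lambda<2$. For $\lambda=2$ and no appeals, a simple rule does.

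## 2 Related Literature

The closest work is [10], from which we take the model and both games. That paper bounds the strong price of anarchy [1], that is, the quality of the worst strong equilibrium [2]. We do not dispute those bounds on instances that have an equilibrium. Our subject is whether there is one. The argument for Lemma 4 of [10] (we use the numbering of the arXiv version) follows a sequence of deviations to ever smaller consortia. It omits deviations by losers, who may form a larger consortium. We know of no earlier counterexample, and of no earlier bounds on approximate stability in these games.

Restricting cooperation to connected sets goes back to Myerson [12]. In that literature, trees are the stable case. Demange [5] showed that a core-stable partition exists when the network is acyclic; see also Igarashi and Elkind [9]. For transferable utility, Meir et al. [11] bound the relative cost of stability [3] by the treewidth plus one, and Bousquet, Li and Vetta [4] refine this bound. Like them, we ask which graph parameter controls instability. The answer here is different, since our main lower bound holds on trees. Even splitting also ensures stability in the partnership model of Farrell and Scotchmer [6]. These results do not apply to grant games, where the payoff of a consortium depends on which rivals have formed.

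Approximate strong equilibria have been studied in other games. For example, Hansen and Telelis [8] show that a constant factor suffices in facility location. Skowron, Rzadca and Datta [13] study teams that bid for a single project, and give an instance with no coalition-proof equilibrium. Their agents ask for salaries, whereas here the division of the money is fixed in advance.

## 3 Two Protocols without an Equilibrium

There are $n$ researchers, who are the nodes of a connected *collaboration network* (CN). Researcher $i$ has a verifiable value $v_i$ with $0\le v_i<T$, and the total value exceeds $T$. We write $sum(X)$ and $avg(X)$ for the total and the average value of a set $X$. A set is *eligible* if it induces a connected subgraph and $sum(X)\ge T$.

**The CCC game.** Each researcher submits a list of researchers. An eligible set is *formed* if all its members submit it, so formed sets are pairwise disjoint. The formed set of highest average wins. Ties go to the smaller set, and remaining ties are broken by a fixed order on sets. Each member of the winner $Z$ has utility $M/|Z|$, where $M$ is the grant, and all others have utility 0. If no set is formed, nobody wins.

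**The MAGNET game.** The first round is the CCC game. In later rounds, groups of outsiders may appeal. A group is added if its members agree on it, and its union with the current winner is connected and has a higher average. The game ends when no group is added, and the final winner splits the grant. We use only the following property of appeals, which holds trivially in the CCC game too.

> The final winner is an eligible superset of the first-round winner. If the two differ, the final winner has a strictly higher average.

Strategies are pure throughout. For $\alpha\ge1$, a strategy profile is an *$\alpha$-strong equilibrium* if no nonempty coalition can deviate so that each of its members gets strictly more than $\alpha$ times her present utility. For $\alpha=1$ this is a strong equilibrium.

Three definitions let us treat both games together. An eligible set $X$

- is *safe* if no eligible set disjoint from $X$ has a higher average;
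- is *closed* if no eligible superset of $X$ has a higher average;
- *overtakes* a profile if every set that is formed in the first round and is disjoint from $X$ has a strictly lower average than $X$.

**Lemma 1.** *In both games:*

1. *If $X$ overtakes a profile and all its members deviate by submitting $X$, then $X$ wins the first round. If $X$ is also closed, it is the final winner.*
2. *Every $\alpha$-strong equilibrium has a final winner, and this winner is safe.*

*Proof.* After the deviation, the formed sets are $X$ and the previously formed sets that are disjoint from $X$. So $X$ wins the first round. Appeals cannot enlarge a closed set. This proves part 1.

If there is no winner, let $X$ be any eligible set. If the final winner $Z$ is not safe, let $X$ be an eligible set disjoint from $Z$ with a higher average. Since $avg(Z)$ is at least the average of every formed set, $X$ overtakes the profile in both cases. By part 1, its members can all move from utility 0 to positive utility. ∎

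The next example contains the cycle that also drives our main lower bound.

**Theorem 1.** *Every CN of diameter at least 9 can be given values and a threshold so that neither game has an $\alpha$-strong equilibrium for any $\alpha<4/3$.*

*Proof.* Let $T=60$. Take a shortest path with ten nodes, numbered $1,\dots,10$, and give them the values below. All other nodes have value 0.

| node | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $v_i$ | 32 | 0 | 30 | 15 | 10 | 30 | 0 | 31 | 0 | 32 |
| $v_i-20$ | 12 | −20 | 10 | −5 | −10 | 10 | −20 | 11 | −20 | 12 |

Exactly four intervals have sum at least 60 and average at least 20. In decreasing order of average, they are
$$S=[3,6],\qquad R=[8,10],\qquad P=[1,3],\qquad Q=[6,8],$$
with averages $85/4$, $63/3$, $62/3$ and $61/3$.

Let $X$ be any eligible set with $avg(X)\ge20$, and let $i$ and $j$ be its first and last nodes on the path. Then $|X|\ge j-i+1$ and $sum(X)\le sum([i,j])$, so $[i,j]$ is one of the four intervals. The sum of that interval exceeds $20(j-i+1)$ by at most 5. Hence $X$ has exactly $j-i+1$ nodes and contains all positive-valued nodes of the interval. So $X$ is either $S$ or a *copy* of $P$, $Q$ or $R$. A copy has the same two ends, and its middle node is the original one or a node off the path.

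An eligible set with at most three members has average at least 20, so it is a copy. No copy is safe: copies of $Q$ miss $P$, copies of $P$ miss $R$, and copies of $R$ miss $S$. By Lemma 1, the winner in an $\alpha$-strong equilibrium has at least four members, so nobody has utility above $M/4$.

The sets $Q$ and $R$ are closed, since $S$ contains neither. If no copy of $P$ is formed, then $Q$ overtakes the profile, because it meets $S$ and all copies of $Q$ and $R$. If a copy of $P$ is formed, then $S$ is not formed, and $R$ overtakes the profile. In both cases three researchers can obtain $M/3$ each. Hence $\alpha\ge4/3$. ∎

## 4 Main Result: The Exact Stability Factor for Arbitrary Collaboration Networks

The *star number* $\sigma$ of a CN is the largest number of pairwise non-adjacent neighbors of a node. It is at most the maximum degree. Let $m\ge2$ be the smallest size of an eligible set, and define
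$$\alpha^*(\sigma,m)=\frac{\sigma(m-1)+1}{m}=\sigma-\frac{\sigma-1}{m}.$$
As in [10], the *social optimum winner* $SOW$ is a smallest set among the eligible sets of maximum average. If there are several, we take the first in the tie-breaking order.

### 4.1 Analysis of stability for arbitrary CN

We begin with the upper bound. It rests on the fact that $SOW$ consists of one center and at most $\sigma$ small pieces.

**Lemma 2.** $|SOW|\le\sigma(m-1)+1$.

*Proof.* Write $S=SOW$ and $\rho=avg(S)$. Call a set *dense* if its average is at least $\rho$. Whenever $S$ is split into two nonempty parts, at least one part is dense.

An eligible set of size $m$ has average at least $T/m$, so $T/\rho\le m$. By the minimality of $S$, a connected dense proper subset of $S$ has sum less than $T$. Its size is therefore less than $T/\rho$, and so at most $m-1$.

Call $C\subset S$ a *side* if both $C$ and $S\setminus C$ are nonempty and connected. A leaf of a spanning tree of $S$ gives a side, and the complement of a side is a side. So a dense side exists. Let $C_0$ be a largest one, and let $u\in S\setminus C_0$ be adjacent to $C_0$. Let $C_1,\dots,C_t$, with $t\ge0$, be the components of $S\setminus(C_0\cup\{u\})$. Each of them is adjacent to $u$, because $S\setminus C_0$ is connected.

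Fix $i\ge1$. The set $S\setminus C_i$ is a side larger than $C_0$, so it is not dense. Hence $C_i$ is dense. If an edge joined $C_i$ to $C_0$, then $C_0\cup C_i$ would be a dense side larger than $C_0$. So there is no such edge.

Thus $C_0,\dots,C_t$ are pairwise non-adjacent, and each contains a neighbor of $u$. This gives $t+1\le\sigma$. Each of them is a connected dense proper subset of $S$, so $|S|\le1+(t+1)(m-1)$. ∎

**Theorem 2.** *On every instance, both games have an $(|SOW|/m)$-strong equilibrium in which $SOW$ wins. In particular, they have an $\alpha^*(\sigma,m)$-strong equilibrium of optimal quality.*

*Proof.* Let the members of $SOW$ submit $SOW$, let everyone else submit only herself, and let nobody appeal. If a coalition disjoint from $SOW$ deviates, then $SOW$ is still formed. It wins the first round and is closed, so the deviators get nothing. A member of $SOW$ has utility $M/|SOW|$, and no outcome gives her more than $M/m$. The second statement follows from Lemma 2. ∎

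This equilibrium makes no use of appeals or of losing consortia that deter deviations, and it insists on optimal quality. We now show that none of this freedom can improve the factor.

**Theorem 3.** *For every $\sigma\ge2$ and $m\ge3$ there is an instance on a tree, with star number and maximum degree $\sigma$ and smallest eligible size $m$, on which neither game has an $\alpha$-strong equilibrium for any $\alpha<\alpha^*(\sigma,m)$.*

**The construction.** Put
$$k=\sigma(m-1)+1,\qquad H=2m-3,\qquad T=2m.$$
The tree consists of a center $u$ and $\sigma$ paths, called *arms*, attached to it. We first assign integer *base values* $w$. The center has $w(u)=2$. The arms are listed below, read away from the center. Here $0^j$ stands for $j$ consecutive nodes of value 0, and the letters above the values name the nodes.

$$
\begin{array}{ll}
\text{arm 1:} & 0^{m-3},\ 1,\ \overset{a}{H},\ \ 0^{m-2},\ \overset{p}{3},\ \ 0^{k},\ \ \overset{y}{3},\ 0^{m-2},\ \overset{z}{H}\\[4pt]
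\text{arm 2:} & 0^{m-3},\ 1,\ \overset{b}{H},\ \ 0^{m-2},\ \overset{q}{3},\ \ 0^{m-2},\ \overset{r}{H}\\[4pt]
\text{arms }3,\dots,\sigma\text{:} & 0^{m-3},\ 1,\ H
\end{array}
$$

The first $m-1$ nodes of an arm form its *leg*. A *spider* is the union of $u$ and some of the legs. Let $S$ be the spider with all $\sigma$ legs, so $|S|=k$. Define the paths
$$P=[a,p],\qquad Q=[b,q],\qquad R=[q,r],\qquad Y=[y,z].$$
Each has $m$ nodes. These four paths and all spiders have base average exactly 2.

The actual values are a small perturbation of $w$. Let $\epsilon=1/(4k\sigma)$.

- Add $2k\epsilon$ to the node of base value 1 in each leg.
- Subtract $2k\epsilon(\sigma-1)$ from $u$.
- Add $\epsilon$ to $y$, add $2\epsilon$ to each of $q$ and $r$, and add $3\epsilon$ to $p$.

The additions total $1/2+2/(k\sigma)<1$, and all values lie in $[0,T)$. A spider other than $S$ now has average at most 2. The five named sets have the following averages, in decreasing order.

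| set | $S$ | $R$ | $P$ | $Q$ | $Y$ |
|---|---|---|---|---|---|
| average | $2+2\epsilon$ | $2+4\epsilon/m$ | $2+3\epsilon/m$ | $2+2\epsilon/m$ | $2+\epsilon/m$ |

**Lemma 3.** *The eligible sets of average greater than 2 are exactly $S,R,P,Q$ and $Y$.*

*Proof.* All five are eligible. Conversely, let $X$ be eligible with $avg(X)>2$. Base values are integers and the additions total less than 1. Therefore $w(X)\ge2m$, and the *surplus* $w(X)-2|X|$ is nonnegative.

Call an arm node *high* if its base value is at least 3, and *low* otherwise. A low node has negative surplus. A high node has surplus at most $2m-5$, so a high node together with a run of at least $m-2$ zeros also has negative surplus.

Suppose that $u\in X$. Then $X$ consists of $u$, which has surplus 0, and an initial segment of each arm. The empty segment and the full leg have surplus 0. A nonempty segment shorter than the leg contains only low nodes, so its surplus is negative. A segment longer than the leg also has negative surplus, since each further high node is preceded by its own run of at least $m-2$ zeros. Hence $X$ is a spider, and $avg(X)>2$ forces $X=S$.

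Suppose that $u\notin X$. Then $X$ is a subpath of one arm. The low nodes of an arm have total base value 1, and $H+1<2m$. So $X$ contains at least two high nodes. Let $X'$ be the subpath from the first of them to the second. Two consecutive high nodes have total base value at most $2m$, and the nodes between them are at least $m-2$ zeros. Thus $X'$ has surplus at most 0, with equality only when $X'$ is $P$, $Q$, $R$ or $Y$. The rest of $X$ splits into low nodes and high nodes with their preceding runs of zeros. If it is nonempty, its surplus is negative. Hence $X=X'$ is one of the four paths. ∎

*Proof of Theorem 3.* An eligible set with fewer than $m$ members would have average greater than 2, contrary to Lemma 3. So the smallest eligible size is $m$. We prove two properties.

1. *Every safe set has at least $k$ members.* The sets $Y$ and $Q$ miss $P$, the set $P$ misses $R$, and $R$ misses $S$. So none of these four is safe. By Lemma 3, a safe set other than $S$ has average at most 2. It must then meet both $P$ and $Y$, so it contains the $k$ zeros between them.

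2. *Every profile is overtaken by a closed set of size $m$.* By Lemma 3, $Q$ and $R$ are closed. If $P$ is not formed, then $Q$ overtakes the profile, since it meets both $S$ and $R$. If $P$ is formed, then $S$ is not, since both contain $a$. In that case $R$ overtakes the profile.

Consider an $\alpha$-strong equilibrium. By Lemma 1 and the first property, nobody has utility above $M/k$. By Lemma 1 and the second property, some $m$ researchers can obtain $M/m$ each. Hence $\alpha\ge k/m=\alpha^*(\sigma,m)$. ∎

### 4.2 Dependency on graph parameters

For a class of instances, call the least $\alpha$ that guarantees an $\alpha$-strong equilibrium its *stability threshold*. Theorems 2 and 3 give the following, for both games.

**The complete graph.** Here $\sigma=1$, so the threshold is 1. The existence claim of [10] is correct in this case.

**The line network.** Lines have $\sigma\le2$, and for $\sigma=2$ the tree of Theorem 3 is a line. The threshold is $2-1/m$ for each $m\ge3$, and it is 2 over all lines.

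**Bounded degree.** For maximum degree $\Delta\ge2$, the threshold is exactly $\Delta$. Indeed, $\alpha^*(\sigma,m)\le\Delta$ whenever $\sigma\le\Delta$, and $\alpha^*(\Delta,m)$ tends to $\Delta$ as $m$ grows.

**The size of the society.** The tree of Theorem 3 has $n=2k+4m-3$ nodes. For $m=3$ this is $n=4\sigma+11$, and there is no $\alpha$-strong equilibrium for $\alpha<(n-9)/6$. By Theorem 2, $\alpha=n/2$ always suffices. So the threshold for instances with at most $n$ researchers is $\Theta(n)$, even on trees with a single branching node.

### 4.3 Additional Issues

We now turn to the other two remedies, and then to recognizing the stable instances.

#### 4.3.1 Changing the payments

A *payment scheme* assigns to each eligible set a positive payment for each of its members, made if that set is the final winner. Losers get 0. The payments may depend on names, on all values and on the whole CN. The winner is chosen as before. Lemma 1 still holds, since its proof uses only that winners get a positive amount.

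Let $B$ be the largest total payment to an eligible set. Let $\gamma$ be the smallest payment to a member of an eligible set of size three.

**Theorem 4.** *For every $t\ge2$ there is a planar instance with $n=5t+2$ researchers and values in $[1,5]$ such that, under every payment scheme and in both games, an $\alpha$-strong equilibrium can exist only if $\alpha B\ge(t-1)\gamma$.*

*Proof.* Let $T=9$. There are two hubs $u$ and $o$. For each $j=1,\dots,t$ there is a path $u,c_j,h_j,p_j,o$ and a pendant path $h_j,q_j,e_j$. The base values are
$$w(o)=w(h_j)=w(e_j)=4,\qquad w(u)=3,\qquad w(c_j)=2,\qquad w(p_j)=w(q_j)=1.$$
Put $A_j=\{o,p_j,h_j\}$ and $D_j=\{h_j,q_j,e_j\}$. A *spider* is the union of $u$ and some of the legs $\{c_j,h_j\}$. It is *big* if it has at least $t-1$ legs.

Let $\epsilon=1/(4t^2)$. Add $\epsilon$ to each $e_j$, add $2\epsilon$ to $o$, add $2t\epsilon$ to each $c_j$, and subtract $2t\epsilon(t-2)$ from $u$. The additions total less than 1. Every big spider has average above $3+\epsilon$, and every other spider has average at most 3. Also $avg(A_j)=3+2\epsilon/3$ and $avg(D_j)=3+\epsilon/3$.

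We claim that the only eligible sets of average above 3 are the big spiders, the $A_j$ and the $D_j$. Let $X$ be such a set. By integrality, $w(X)\ge9$ and the surplus $w(X)-3|X|$ is nonnegative. Call nodes of base value 4 *high*, and nodes of base value at most 2 *low*. The CN is obtained from a graph on $u$ and the high nodes by subdividing each edge with one low node. Let $x$ be the number of high nodes in $X$.

- If $u\in X$, then connectivity requires at least $x$ low nodes. The surplus is nonnegative only if there are exactly $x$ of them, all of the form $c_j$. Then $X$ is a spider, and it must be big.
- If $u\notin X$ and $x\ge2$, then connectivity requires at least $x-1$ nodes of base value 1. The surplus is at most $x-2(x-1)$. So $x=2$, and $X$ is some $A_j$ or $D_j$.
- If $u\notin X$ and $x\le1$, then $w(X)\ge9$ requires at least two low nodes, and the surplus is negative.

This proves the claim. It follows that all $A_j$ and $D_j$ are closed. None of them is safe, since both $A_j$ and $D_j$ miss the big spider that omits leg $j$.

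Consider an $\alpha$-strong equilibrium with first-round winner $W$ and final winner $Z$.

Suppose that $avg(W)\le3$. Then every $D_j$ overtakes the profile. The $t$ sets $D_j$ are disjoint, so the members of one of them receive at most $B/t$ in total. By deviating, they get at least $\gamma$ each. Hence $\gamma\le\alpha B/t$.

Suppose that $avg(W)>3$. If $W$ were some $A_j$ or $D_j$, then $Z=W$ would not be safe. So $W$ is a big spider, and by the claim so is $Z$. Let $j$ be any of the at least $t-1$ indices with $h_j\in W$. The set $A_j$ meets $W$ and every $A_i$, and no other spider is formed, since $u\in W$. So $A_j$ overtakes the profile. Its members $o$ and $p_j$ receive nothing, and we can choose $j$ so that $h_j$ receives at most $B/(t-1)$. Hence $\gamma\le\alpha B/(t-1)$. ∎

For example, dividing a fixed grant in proportion to the values gives $\gamma\ge B/11$, so it requires $\alpha=\Omega(n)$. The same holds for every division with $\gamma=\Omega(B)$. If a consortium of size $s$ evenly splits a grant $M(s)>0$ with $M(s)=o(s)$, then $\gamma=M(3)/3$ and $B=o(n)$, so no constant $\alpha$ suffices.

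For $\alpha\le n$, the bound is tight up to a constant factor. Given $\gamma$ and $\alpha$, let $B'=\gamma\max\{3,n/\alpha\}$, and pay $\min\{\gamma,B'/|Z|\}$ to each member of the winner $Z$. The total is at most $B'$, and members of three-person consortia get $\gamma$. Every payment lies between $\gamma/\alpha$ and $\gamma$. So the profile in the proof of Theorem 2 is $\alpha$-strong on every instance.

#### 4.3.2 Changing the selection rule

We return to a fixed grant that is split evenly. A *selection rule* deterministically picks the first-round winner among the formed sets, whenever there is one. For $\lambda\ge1$, the rule is *$\lambda$-faithful* if the average of its pick is always at least $1/\lambda$ times the highest average of a formed set. The rule of [10] is 1-faithful.

**Theorem 5.**

1. *If $\alpha\lambda<2$, there is an instance on which no $\lambda$-faithful rule admits an $\alpha$-strong equilibrium, with or without appeals.*
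2. *There is a 2-faithful rule under which the game without appeals has, on every instance, a strong equilibrium whose winner has more than half of the optimal average.*

*Proof.* (1) Choose integers $m\ge4$ and $k$ with $\alpha m<k<(2m-4)/\lambda$. This is possible for large $m$. Let $T=m$. Take a node $o$ of value 2 and nodes $h_1,h_2,h_3$ of value $m-2$. Join $o$ to each $h_i$ by a path $A_i$ with $m$ nodes, and join every two of the $h_i$ by a path with $k$ nodes, counting the endpoints in both cases. The six paths are internally disjoint, and their inner nodes have value 0.

Every eligible set contains at least two of the four named nodes. Each $A_i$ has average 1. It is closed, because a connected superset with $j$ further named nodes has sum $m+j(m-2)$ and at least $m+j(m-1)$ members.

Consider any profile. If there is no winner, the members of $A_1$ gain by forming it. Otherwise, let $Z$ be the final winner.

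Suppose that $Z$ contains only one of the $h_i$. Then the first-round winner contains $o$ and that node, and its average is at most 1. The path $X$ that joins the other two $h_i$ is eligible and disjoint from $Z$, and its average is $(2m-4)/k>\lambda$. Any formed set other than the first-round winner contains both ends of $X$. So when the members of $X$ submit it, its only rival is the former first-round winner, and the rule must pick $X$. Its members move from utility 0 to positive utility.

Suppose that $Z$ contains at least two of the $h_i$. Then $|Z|\ge k$. At most one formed set avoids $o$, since such a set contains two of the three $h_i$. Choose $h_i$ in that set if it exists, and arbitrarily otherwise. Then $A_i$ meets every formed set. When its members submit it, it is the only formed set, and it is closed. Each of them moves from at most $M/k$ to $M/m>\alpha M/k$.

(2) Order the eligible sets by increasing size, then by decreasing average, and then by the fixed order. The rule picks the first formed set whose average is at least half of the highest formed average. Let $Z$ be the first of all eligible sets, so $|Z|=m$. Put $k=|SOW|$ and $\rho=avg(SOW)$.

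We show that $avg(Z)>\rho/2$, using the standard device of doubling a spanning tree. A closed walk around a spanning tree of $SOW$ is a cyclic sequence of $2k-2\ge m$ positions. Charge the value of each node to one position at which it occurs. By averaging, some $m$ consecutive positions carry a charge of at least $mk\rho/(2k-2)>m\rho/2$. Their nodes form a connected set $X$ with $|X|\le m$ and $sum(X)>m\rho/2$. If $X$ is eligible, then $|X|=m$ and $sum(Z)\ge sum(X)$. If it is not, then $sum(Z)\ge T>sum(X)$. In both cases $avg(Z)>\rho/2$.

It follows that the rule picks $Z$ whenever $Z$ is formed. Its members then receive $M/m$, the largest possible utility, so they join no profitable deviation. The other researchers cannot change the outcome. Thus every profile in which $Z$ is formed is a strong equilibrium. ∎

#### 4.3.3 Recognizing stable instances

One may hope to keep the original games and detect the bad instances in advance. This is hard even when all values are known.

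**Theorem 6.** *Fix $0<\delta<1$. In both the CCC game and the MAGNET game, it is NP-hard to distinguish instances that have a strong equilibrium from instances that have no $n^{1-\delta}$-strong equilibrium.*

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-complete [7]. Given $3\ell$ elements and a family of triples, it asks whether some $\ell$ of the triples cover all elements. We may assume that every element lies in a triple. Let $N$ be the total number of elements and triples, and put $m=4\ell+1$.

Build a gadget with a root adjacent to one node for each triple. Each triple node is also adjacent to the nodes of its three elements. Triple nodes have value 0. The root and the element nodes each have value $(2m+1)/(3\ell+1)$, which lies between 2 and 3. With $T=2m$, an eligible subset of the gadget must contain the root, all element nodes and a covering family of triples. Its sum is $2m+1$. Its size is $m$ if the cover is exact, and at least $m+1$ otherwise.

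Take the tree of Theorem 3 with this $m$ and with $\sigma=N^{\lceil1/\delta\rceil}$. Join its center to the root by a path of $L$ new nodes of value 0, where $L$ is the total value of all nodes, rounded up.

A set that contains the entire new path has average at most 1. Any other eligible set consists of an eligible subset $X$ of the tree or of the gadget, together with some of the new zeros. Since $sum(X)\le2|X|+1$, a single new zero brings the average below 2. So the eligible sets of average above 2 are $S,R,P,Q,Y$ and one set for each exact cover. In particular, the smallest eligible size is still $m$.

If an exact cover exists, its set has average $2+1/m$, which exceeds the other five averages. Then $|SOW|=m$, and Theorem 2 gives a strong equilibrium. If none exists, the proof of Theorem 3 applies unchanged, and there is no $\alpha$-strong equilibrium for $\alpha\le\sigma/2$. Finally, $n=O(\sigma N)$. So the reduction is polynomial, and $n^{1-\delta}\le\sigma/2$ for all large $N$. ∎

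## 5 Conclusions and Future Work

Funding the best proposal and splitting the grant evenly can leave the researchers with no stable outcome. The worst-case instability is set by the star number of the network and the smallest size of an eligible consortium. Appeals improve the quality of equilibria in [10], but they leave this worst case unchanged. Within the payment schemes we considered, exact stability needs a budget that grows linearly with the society. In the game without appeals, a factor of 2 of discretion in selection is enough, and no smaller factor is.

Several questions remain. Our exact lower bound assumes $m\ge3$; what is the threshold when some pair of researchers is eligible? The second part of Theorem 5 excludes appeals, which can enlarge the small consortium that the rule selects. Does some selection rule of bounded faithfulness guarantee a strong equilibrium with appeals? For $1<\lambda<2$ we showed that $\alpha\ge2/\lambda$ is necessary; what is the exact trade-off? Finally, all our results concern pure strategies and deterministic agencies. It would be interesting to know how much stability a lottery among proposals can provide.

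## References

[1] N. Andelman, M. Feldman and Y. Mansour. Strong price of anarchy. *Games and Economic Behavior* 65(2):289–317, 2009.

[2] R. J. Aumann. Acceptable points in general cooperative $n$-person games. In *Contributions to the Theory of Games IV*, 1959.

[3] Y. Bachrach, E. Elkind, R. Meir, D. Pasechnik, M. Zuckerman, J. Rothe and J. S. Rosenschein. The cost of stability in coalitional games. In *SAGT*, 2009.

[4] N. Bousquet, Z. Li and A. Vetta. Coalition games on interaction graphs: a horticultural perspective. arXiv:1502.07713, 2015.

[5] G. Demange. On group stability in hierarchies and networks. *Journal of Political Economy* 112(4):754–778, 2004.

[6] J. Farrell and S. Scotchmer. Partnerships. *Quarterly Journal of Economics* 103(2):279–297, 1988.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] T. D. Hansen and O. A. Telelis. On pure and (approximate) strong equilibria of facility location games. arXiv:0809.4792, 2008.

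[9] A. Igarashi and E. Elkind. Hedonic games with graph-restricted communication. arXiv:1602.05342, 2016.

[10] S. Kutten, R. Lavi and A. Trehan. Composition games for distributed systems: the EU grant games. In *AAAI*, 2013. arXiv:1105.5255.

[11] R. Meir, Y. Zick, E. Elkind and J. S. Rosenschein. Bounding the cost of stability in games over interaction networks. In *AAAI*, 2013.

[12] R. B. Myerson. Graphs and cooperation in games. *Mathematics of Operations Research* 2(3):225–229, 1977.

[13] P. Skowron, K. Rzadca and A. Datta. Cooperation and competition when bidding for complex projects: centralized and decentralized perspectives. arXiv:1402.2970, 2014.
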